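# A Sphere-Packing Bound for Event-Triggered Finite-Time Control Under Denial of Service

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much accuracy $N$ control updates can guarantee under Denial of Service (DoS). The plant has dimension at least two, is Lipschitz in the state, has bounded input, and is subject to an unknown perturbation bounded by a multiple of the state norm. The actuator holds its last input, hold times are bounded, and a denied update arrives after a positive delay. First, we show that if the attacker may choose any denial pattern from a set $\mathcal A\subset\{0,1\}^N$, then no feedback and no trigger guarantees an error below $|x_0|^{2^N/|\mathcal A|+o(1)}$ as $x_0\to0$. Next, we attain this exponent for fully actuated plants, provided that $\mathcal A$ is closed under removing denials. With at most $M$ denials, the optimal exponent is exactly Hamming's sphere-packing bound. For fixed $M$ and a small initial state, accuracy $\epsilon$ then costs $\log_2\log(1/\epsilon)+M\log_2\log\log(1/\epsilon)+O(1)$ updates. Finally, we prove that the double integrator with a matched perturbation obeys the same law, with base $\sqrt3$ in place of $2$.

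*Keywords:* Finite-time convergence, Denial-of-Service, Event-triggered control, Zeno behavior, Fundamental limitations

## I. Introduction

Networked controllers act through a limited number of packets, and an attacker may delay some of them. Finite-time feedback is particularly exposed to such delays. It is non-Lipschitz at the origin [2], so its input is large compared with the state. This gives fast progress when the next packet arrives on time, and a large overshoot when the input has to be held.

*Motivation:* Doostmohammadian and Meskin [1] combine finite-time feedback with an event trigger, a holding actuator, and retransmissions during DoS. They aim for finite-time stability with few updates and without Zeno behavior, and they evaluate their design by counting events. Their trigger uses only a Lyapunov inequality, so it serves all plants that share this inequality. We ask how far the event count can be reduced by any design that works for such a family of plants, and how many additional updates each denial must cost.

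*Literature review:* Stability under DoS of limited frequency and duration is studied in [3], [4], and predictors achieving the largest tolerable amount of DoS are given in [5]. A jammer that may deny $M$ out of $N$ transmissions is considered in [6]. A lower bound on the number of jams needed to defeat a self-triggered controller appears in [7]. The conflict between finite-time convergence and Zeno-freeness is pointed out in [8], and the recent survey [9] lists the trade-off between inter-event times and accuracy among the remaining problems. Accuracy limits in terms of accumulated gain are derived in [10]. We know of no earlier work that determines the optimal accuracy per update under DoS.

Our proofs borrow from other fields. Proportional betting is due to Kelly [11], and betting against a prescribed set of sequences to Cover [12]; see also the lying oracle game [13]. The counting argument is Berlekamp's volume bound [14], used for searching with lies in [15]. The maneuver in Lemma 1 follows the idea of evasion games [16]. What is new here is that the control problem reduces to such a game, with matching bounds in both directions.

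*Contribution:* We consider Lipschitz plants of dimension $n\ge2$ with bounded input and a perturbation $|w|\le L|x|$, under the update protocol of Section II.

1. Against a set $\mathcal A$ of denial patterns, no scheme has order of convergence above $2^N/|\mathcal A|$ over $N$ updates (Theorem 1). Robust finite-time convergence is necessarily Zeno (Corollary 1).
2. For fully actuated plants and monotone $\mathcal A$, this order is attained (Theorem 2). For a fixed number of denials and a small initial state, this gives the optimal number of updates up to an additive constant (Corollary 2). On the plant $\dot x=u+w$, the trigger of [1] needs exponentially more updates (Remark 2).
3. For the same plants and $0<M<N/2$ denials, the best exponent of a fractional-power feedback is $2M/N$. Its order is within a factor $N+1$ of the optimum (Theorem 3).
4. For the double integrator with a matched perturbation, a fixed number of denials, and a small initial state, we again find the optimal number of updates up to an additive constant (Theorem 4).

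## II. The Framework

### A. Plant and Update Protocol

Consider the plant
$$\dot x=f(x,u)+w,\qquad |w(t)|\le L|x(t)|,\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathcal U$, and $L>0$ may be arbitrarily small. A measurable $w$ satisfying this bound is called *admissible*. Norms are Euclidean, and $\log$ is the natural logarithm.

**Assumption 1.** There are constants $\Lambda,U$ such that $|f(x,u)-f(x',u)|\le\Lambda|x-x'|$ and $|f(0,u)|\le U$ for all $x,x'$ and all $u\in\mathcal U$.

Put $K=\Lambda+L$. For a constant input with $v=f(0,u)$, Gronwall's inequality gives
$$|\dot x-v|\le K|x|,\qquad e^{-Kt}|x(0)|-|v|t\le|x(t)|\le(|x(0)|+|v|t)e^{Kt}. \tag{2}$$

Fix $\underline\Delta>0$ and $T\ge\max\{1,\underline\Delta\}$. Inputs are delivered at instants $0=t_0\le t_1\le\cdots$, and $u_k$ is held on $[t_k,t_{k+1})$. A *scheme* is any deterministic causal rule that selects $u_k$ at time $t_k$ and then selects an instant $t_k^*\in[t_k,t_k+T]$ at which the next update is attempted. It may use the exact state at all times and may have unlimited memory. There are two outcomes.

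- Case (I): the attempt passes. Then $t_{k+1}=t_k^*$, and we write $\omega_{k+1}=0$.
- Case (II): the attempt is denied. Retransmissions follow, $t_{k+1}\in[t_k^*+\underline\Delta,\,t_k^*+T]$, and we write $\omega_{k+1}=1$.

As in [1], $\underline\Delta$ is the least retransmission interval. Our results hold whichever party selects $t_{k+1}$ in Case (II). Only delivered updates are counted. The cap $T$ excludes convergence by unlimited waiting.

**Definition 1.** An *attack class* is a nonempty set $\mathcal A\subset\{0,1\}^N$. It is *monotone* if replacing a $1$ by a $0$ never takes a pattern out of $\mathcal A$. The class of all patterns with at most $M$ ones is denoted by $\mathcal A_{N,M}$.

An arbitrarily short DoS interval suffices to deny an attempt. Hence $\mathcal A_{N,M}$ is available to the attacker of [1] whenever the constants in its frequency and duration assumptions satisfy $\eta\ge M$ and $\kappa>0$.

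### B. Background on Betting

A gambler with capital $y$ stakes $s\in[0,y]$ and then holds $y+s$ or $y-s$. Against a monotone set $\mathcal A$ of loss patterns, the largest guaranteed gain factor is $2^N/|\mathcal A|$; compare [12], [13].

In our problem the capital is the precision $y=\log(1/|x|)$. Moving toward the origin at speed $e^{s-y}$ yields precision about $y+s$ if the next update passes, and about $y-s$ if it is denied. Sections III and IV make this correspondence rigorous.

### C. Control Objective

Define the best guaranteed error
$$\mathcal E(\mathcal A,x_0)=\inf_{\text{schemes}}\ \sup_{\omega\in\mathcal A,\ w}|x(t_N)|.$$
Its *order* is $\lim_{x_0\to0}\log\mathcal E(\mathcal A,x_0)/\log|x_0|$. The order of a single scheme is defined in the same way from its worst-case error. Let $N_M(\epsilon)$ be the least $N$ with $\mathcal E(\mathcal A_{N,M},x_0)\le\epsilon$.

**Problem 1:** Bound $\mathcal E$ from below, over all feedback laws and triggers.

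**Problem 2:** Attain this bound, and determine $N_M(\epsilon)$.

## III. Limits of Event-triggered Mechanisms

This section solves Problem 1. We first show that a faster approach to the origin forces a larger error after a denial.

**Lemma 1.** Let $n\ge2$ and let Assumption 1 hold. There is $c\in(0,1]$, depending only on $\Lambda,L,\underline\Delta,T$, with the following property. For every $x(0)=z\ne0$ and every constant input, with $v=f(0,u)$, some admissible $w$ gives
$$|x(t)|\ge \frac{c|z|^2}{|z|+|v|}\quad(0\le t\le2T),\qquad |x(t)|\ge c(|z|+|v|)\quad(\underline\Delta\le t\le2T). \tag{3}$$

*Proof.* If $v=0$, then (3) follows from (2). Let $v\neq0$ and put $\delta=\min\{\underline\Delta/3,\,1/(100K)\}$.

We first construct a maneuver of duration $3\delta$, starting from a state of norm $r\in(0,\delta|v|]$. Let $\tau=r/|v|$. By (2), every admissible solution has $|x|\le5\delta|v|$ on $[0,3\delta]$, and hence
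$$|\dot x-v|\le|v|/20\quad\text{on }[0,3\delta]. \tag{4}$$
In particular, $|x(3\delta)|>\delta|v|$.

Choose a unit vector $\xi\perp v$. Let $x_\pm$ be the solutions for $w=\pm\frac12Lr\xi$ on $[0,\tau/4]$ and $w=0$ afterwards. The push is admissible while $|x_\pm|\ge r/2$. By (4), the norm cannot fall to $r/2$ within time $\tau/4$, so both perturbations are admissible.

Put $\ell=Lr\tau/4$. For $t\in[\tau/4,3\delta]$, Gronwall's inequality gives
$$|x_+(t)-x_-(t)-\ell\xi|\le\ell(e^{\Lambda t}-1)\le\ell/20.$$
Combining this with (4) and $\xi\perp v$, we obtain for all $t,t'\in[\tau/4,3\delta]$
$$|x_+(t)-x_-(t')|\ge|\ell\xi+(t-t')v|-\frac{\ell+|t-t'||v|}{20}\ge\frac\ell2 .$$
Thus one of the two solutions has norm at least $\ell/4$ throughout $[\tau/4,3\delta]$. Since $r/2\ge\ell/4$, it satisfies $|x|\ge Lr^2/(16|v|)$ on all of $[0,3\delta]$. The maneuver uses this solution.

Now start a maneuver whenever $|x|\le\delta|v|$ and none is running, and set $w=0$ otherwise. Every maneuver that starts after time $0$ has $r=\delta|v|$. Therefore, with $c_1=L\delta^2/16$, we have $|x(t)|\ge c_1|v|$ for $t\ge3\delta$. If $|z|\ge\delta|v|$, this holds for all $t\geq0$.

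At any $t\le2T$ with $|x(t)|\ge c_1|v|$, the lower bound in (2) shows that $|z|+|v|$ is at most a constant multiple of $|x(t)|$. This proves the second inequality in (3), and also the first when $|z|\ge\delta|v|$. If $|z|<\delta|v|$, the construction gives $|x(t)|\ge L|z|^2/(16|v|)$ for all $t\geq0$. ∎

**Theorem 1.** Let $n\ge2$ and let Assumption 1 hold. There is $C$, depending only on $\Lambda,L,U,\underline\Delta,T$, such that for every attack class $\mathcal A\subset\mathcal A_{N,M}$ and $0<|x_0|\le1$,
$$\log\frac1{\mathcal E(\mathcal A,x_0)}\le\frac{2^N}{|\mathcal A|}\Big(\log\frac1{|x_0|}+C(M+1)\Big). \tag{5}$$

*Proof.* Fix a scheme, and use the perturbation of Lemma 1 on every hold interval. Each binary word $\pi$ of length $k$ then determines a state $x_\pi\neq0$ at time $t_k$. Put $y_\pi=\max\{0,\log(1/|x_\pi|)\}$ and $C_0=\log((1+U)/c)$. We claim that
$$y_{\pi0}+y_{\pi1}\le2y_\pi+2C_0. \tag{6}$$

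Let $v$ correspond to the input chosen at $\pi$. If $|x_\pi|\le1$, put $b=-\log(|x_\pi|+|v|)$, so that $-\log(1+U)\le b\le y_\pi$. Then (3) gives
$$y_{\pi0}\le2y_\pi-b+C_0,\qquad y_{\pi1}\le b+C_0. \tag{7}$$
If $|x_\pi|>1$, then (3) gives $y_{\pi0},y_{\pi1}\le C_0$. In both cases (6) follows.

Let $\mathcal P_k$ be the set of length-$k$ prefixes of patterns in $\mathcal A$, and put $S_k=2^{-k}\sum_{\pi\in\mathcal P_k}y_\pi$. Since all $y_\pi$ are nonnegative, (6) implies $S_{k+1}\le S_k+C_02^{-k}|\mathcal P_k|$. Moreover,
$$\sum_{k<N}2^{-k}|\mathcal P_k|\le\sum_{j=0}^M\sum_{k\ge0}\binom kj2^{-k}=2(M+1).$$
Hence $S_N\le\log(1/|x_0|)+2C_0(M+1)$. Some $\omega\in\mathcal A$ has $y_\omega\le2^NS_N/|\mathcal A|$, which proves (5). ∎

**Corollary 1.** Under the hypotheses of Theorem 1, for every scheme and every $x_0\ne0$, some admissible $w$ prevents the state from reaching the origin with finitely many updates, even without DoS. A scheme that converges in finite time for all admissible $w$ therefore exhibits Zeno behavior.

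*Proof.* The first inequality in (3) holds throughout every hold interval. ∎

**Remark 1.** The condition $n\ge2$ is needed. A scalar state cannot pass the origin without crossing it, and the trigger can wait for this crossing.

**Remark 2.** The mechanism of [1] assumes $\dot V\le-cV^a(x)+\gamma(|e|)$, where $e=x(t_k)-x(t)$. It triggers when $\gamma(4|e|)>c(1-\lambda)V^a(x)$, with $0<\lambda<1$. For the plant $\dot x=u+w$, the feedback $\psi(x)=-x/|x|^{1/2}$ and $V=|x|^2$ satisfy this inequality near the origin, simultaneously for all admissible $w$.

For this plant, take any such certificate and any feedback with $\psi(0)=0$. Setting $e=-x$ and $w=0$ gives $\gamma(|x|)\ge cV^a(x)$. The trigger thus enforces $|e|\le|x|/4$, so that $|x(t_{k+1})|\ge\frac45|x(t_k)|$. Even without DoS, it needs at least $\log(|x_0|/\epsilon)/\log(5/4)$ updates to reach accuracy $\epsilon$.

## IV. Optimal Convergence under Denial-of-Service

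This section solves Problem 2 for fully actuated plants. The triggers used are self-triggers in the sense of [17].

**Assumption 2.** Every $v\in\mathbb R^n$ with $|v|\le1$ equals $f(0,u)$ for some $u\in\mathcal U$.

If the state reaches the origin, our schemes keep it there with an input satisfying $f(0,u)=0$ and make any remaining attempts at once.

**Lemma 2.** Let Assumptions 1 and 2 hold. There is $C_1\geq0$ with the following property. Let $|x(t_k)|=e^{-y}$ and $0\le b\le y$. Choose $u_k$ with $f(0,u_k)=-e^{-b}x(t_k)/|x(t_k)|$, and put $t_k^*=t_k+e^{b-y}$. Then $y'=\log(1/|x(t_{k+1})|)$ satisfies
$$y'\ge2y-b-C_1\ \text{ in Case (I)},\qquad y'\ge b-C_1\ \text{ in Case (II)}.$$
In both cases, $|x|\le e^{C_1-b}$ on $[t_k,t_{k+1}]$.

*Proof.* Let $\tau=e^{b-y}\le1$. By (2), $|x|\le2e^{K-y}$ up to the attempt. Since $x(t_k)+\tau f(0,u_k)=0$, the first inequality in (2) gives $|x(t_k^*)|\le2Ke^{K-y}\tau$. Over the whole hold interval, (2) gives $|x|\le(1+2T)e^{2KT-b}$. ∎

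**Theorem 2.** Let Assumptions 1 and 2 hold, and put $C=2C_1+1$. If $\mathcal A\subset\mathcal A_{N,M}$ is monotone and $\log(1/|x_0|)\ge C(M+1)$, then
$$\log\frac1{\mathcal E(\mathcal A,x_0)}\ge\frac{2^N}{|\mathcal A|}\Big(\log\frac1{|x_0|}-C(M+1)\Big). \tag{8}$$
The scheme achieving this bound has $t_N\le(M+1)(T+2)$.

*Proof.* For a word $\pi$, let $m_\pi$ be the fraction of its completions to length $N$ that lie in $\mathcal A$. Then $2m_\pi=m_{\pi0}+m_{\pi1}$, and monotonicity gives $m_{\pi1}\le m_\pi$. Let $j_\pi$ be $M$ minus the number of ones in $\pi$, and let $R$ be the right-hand side of (8). Define the targets
$$g_\pi=Rm_\pi+C(j_\pi+1).$$

After the history $\pi$, apply Lemma 2 with $b=g_{\pi1}+C_1$. We show by induction that the surplus $\sigma=\log(1/|x(t_k)|)-g_\pi$ is nonnegative along every pattern in $\mathcal A$. Initially it is zero.

We have $0\le b\le g_\pi$, so the lemma applies, and $t_k^*-t_k\le e^{-\sigma}$. After a denial, the new precision is at least $g_{\pi1}$. After a pass, the identity $2g_\pi-g_{\pi1}=g_{\pi0}+C$ shows that it is at least
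$$2(g_\pi+\sigma)-g_{\pi1}-2C_1=g_{\pi0}+2\sigma+1.$$
This completes the induction. For $\omega\in\mathcal A$ we have $g_\omega\ge R$, which proves (8).

After $i$ consecutive passes, $\sigma\ge i$. Each of the at most $M+1$ runs of passes, including the attempt that ends it, therefore takes time at most $\sum_ie^{-i}<2$. The denials add at most $MT$. ∎

**Corollary 2.** Let $n\ge2$ and let Assumptions 1 and 2 hold. For every monotone class $\mathcal A$, the optimal order is exactly $2^N/|\mathcal A|$. In particular, against at most $M$ denials it is
$$2^N\Big/\sum_{j=0}^M\binom Nj .$$
For fixed $M$ and fixed, sufficiently small $x_0\ne0$, as $\epsilon\to0$,
$$N_M(\epsilon)=\log_2\log\frac1\epsilon+M\log_2\log\log\frac1\epsilon+O(1). \tag{9}$$

*Proof.* Combine (5) and (8). For fixed $M$ and $x_0$, they place $\log(1/\mathcal E)$ between two positive constant multiples of $2^NN^{-M}$. Solving for $N$ gives (9). ∎

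The scheme of Theorem 2 adapts its gain to the attack history. We next consider static feedback, as used in [1]. Let $H$ denote the binary entropy in bits.

**Theorem 3.** Let $n\ge2$, let Assumptions 1 and 2 hold, and let $0<\beta<1$. Use a feedback $\psi$ with $f(0,\psi(x))=-|x|^{\beta-1}x$ for $0<|x|\le1$, and the trigger $t_k^*=t_k+|x(t_k)|^{1-\beta}$.

(a) If at most $M$ updates are ever denied, the origin is locally finite-time stable. Here the solution is continued by zero after the accumulation time of the updates.

(b) For $N\ge M$, the order against $\mathcal A_{N,M}$ is $(2-\beta)^{N-M}\beta^M$. No other trigger gives a larger order with this feedback.

(c) For $0<M<N/2$, this order is maximized by $\beta=2M/N$. The maximum is $2^{N(1-H(M/N))}$, which is at least $1/(N+1)$ times the optimal order.

*Proof.* Write $y_k=\log(1/|x(t_k)|)$. Lemma 2 with $b=\beta y_k$ gives $y_{k+1}\ge(2-\beta)y_k-C_1$ after a pass, and $y_{k+1}\ge\beta y_k-C_1$ after a denial.

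Put $\gamma_0=C_1/(1-\beta)$ and $\gamma_j=(\gamma_{j-1}+C_1)/\beta$, and assume $y_0>\gamma_M$. If $j$ denials remain, a pass multiplies $y_k-\gamma_j$ by at least $2-\beta$, while a denial gives $y_{k+1}-\gamma_{j-1}\ge\beta(y_k-\gamma_j)$. After $k$ updates with $i\le M$ denials, it follows that
$$y_k\ge(2-\beta)^{k-i}\beta^i(y_0-\gamma_M).$$
The total time is at most $MT+\sum_ke^{-(1-\beta)y_k}<\infty$. The bound $|x|\le e^{C_1-\beta y_k}$ on the $k$-th interval gives both convergence and Lyapunov stability. This proves (a) and the attainability in (b).

For any trigger, (7) holds with $b=\beta y_\pi+O(1)$. Applying it along a pattern with exactly $M$ denials completes (b). Part (c) follows by differentiation and the standard estimate $\binom NM\ge2^{NH(M/N)}/(N+1)$. ∎

## V. The Double Integrator

We now drop full actuation and allow the perturbation to act only in the input channel:
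$$\dot x_1=x_2,\qquad\dot x_2=u+w,\qquad|u|\le1,\qquad|w|\le L|x|. \tag{10}$$
Neither Theorem 1 nor Theorem 2 applies to this problem.

Put $\rho=\max\{|x_1|,|x_2|\}$ and $P=\max\{|x_1|,x_2^2\}$. In this section,
$$y=\max\{0,\log(1/\rho)\},\qquad p=\max\{0,\log(1/P)\},$$
so that $y\le p\le2y$. The constants in $O(\cdot)$ and $\gtrsim$ depend only on $L,\underline\Delta,T$, except in the statement of Theorem 4.

The first lemma says that the controller can stake at most $p-y$.

**Lemma 3.** Let $x(0)=z\ne0$ have the values $y,p$, and let the input be constant. There are an admissible $w$ and a number $s\in[0,p-y]$ such that, at every $t\in[0,2T]$,
$$\text{(A)}\quad p(t)\le y+2s+O(1)\qquad\text{or}\qquad\text{(B)}\quad y(t)\le y+s/2+O(1).$$
Moreover, $y(t)\le y-s+O(1)$ for $t\in[\underline\Delta,2T]$.

*Proof.* Write $\rho=\rho(z)$, $a=|u|$, and $\epsilon_0=1/(4T^2(1+2T))$. If $a\le\epsilon_0\rho$, take $w=0$. Then
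$$\rho(x(t))\ge\frac{\rho}{1+2T}-2T^2a\gtrsim\rho,$$
and the claims hold with $s=0$.

Let $a>\epsilon_0\rho$, so that $\rho<1/\epsilon_0$. Choose $\nu_0\in(0,L]$ with $\nu_0(1/\epsilon_0+2T)e^{2\nu_0T}\le1/2$. Take $w=\nu x_2$ with $\nu=\pm\nu_0$. By Gronwall's inequality, $|w|\le a/2$ on $[0,2T]$. Along the solution, the quantity
$$S=x_1-h_\nu(x_2),\qquad h_\nu(\zeta)=\int_0^\zeta\frac{r\,dr}{u+\nu r},$$
is constant. For $\nu_0|\zeta|\le a/2$ we have
$$|h_\nu(\zeta)|\le\frac{\zeta^2}a,\qquad|h_{\nu_0}(\zeta)-h_{-\nu_0}(\zeta)|\ge\frac{2\nu_0|\zeta|^3}{3a^2}.$$
Put $Q=z_2^2/a$, and choose the sign of $\nu$ that makes $|S|$ larger. Then
$$|S|\ge\frac{\nu_0|z_2|^3}{3a^2}\ge\frac{\nu_0Q^2}{3\rho},\qquad|S|\ge|z_1|-Q. \tag{11}$$

Let $\hat P=\max\{|z_1|,Q\}$. From $\epsilon_0\rho<a\le1$ we get
$$P(z)\le\hat P\le\rho/\epsilon_0,\qquad a\hat P\ge\epsilon_0\rho^2. \tag{12}$$
Use the first bound in (11) if $|z_1|\le2Q$, and the second otherwise. This gives $|S|\gtrsim\hat P^2/\rho$, and hence $a|S|\gtrsim\rho\hat P$.

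Set $s=\max\{0,\log(1/\hat P)-y\}$. By (12), $s\in[0,p-y]$ and $\log(1/\hat P)=y+s+O(1)$. At every time, $|x_1|+x_2^2/a\ge|S|$. Thus either $|x_1|\ge|S|/2$, which gives (A), or $x_2^2\ge a|S|/2$, which gives (B).

It remains to treat $t\ge\underline\Delta$. If $\rho\le a\underline\Delta/4$, then $|x_2(t)|\ge at/2-\rho\gtrsim a$, and (12) gives $\log(1/a)\le y-s+O(1)$. Otherwise (12) gives $\hat P\gtrsim\rho$. Then $s=O(1)$, and the claim follows from (A) or (B). ∎

The matching scheme alternates a slow approach with hard braking.

**Lemma 4.** There is $C_2>0$ with the following property. Suppose that the current state has precision $y\ge g$, and let $0\le b\le g-C_2$. Put $\sigma=y-g$. There is a cycle of two updates after which the precision satisfies
$$y'\ge3g-2b+\tfrac32\sigma-C_2\ \text{ if both pass},\qquad y'\ge b-C_2\ \text{ otherwise}.$$
Each attempt is made within time $e^{-\sigma/2}$ of the preceding delivery.

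*Proof.* Put $r=e^{-y}$, $a=e^{-b}$, and $K_2=1+2L$. For a constant input we have $|w|\le2L\rho$ and
$$\rho(t)\le(\rho(0)+|u|t)e^{K_2t}. \tag{13}$$
Let $\Gamma(x)=x_1+x_2|x_2|/(2a)$, whose zero set is the classical time-optimal switching curve. By symmetry, assume $\Gamma\ge0$ initially.

*Approach.* Put $\tau=e^{-\sigma/2}\min\{1,1/(5Le^{K_2})\}$. Apply $u=-12r/\tau^2$, and attempt an update when $\Gamma=0$. Here $|u|=O(e^{-g})$, so $|u|\le1$ if $C_2$ is large. On $[0,\tau]$, (13) gives
$$\rho\le r_1:=13e^{K_2}r/\tau=O(e^{-g-\sigma/2}),$$
and thus $|w|\le6r/\tau^2$. If this input were held until $\tau$, we would have $x_2(\tau)\le r-6r/\tau<0$ and $x_1(\tau)\le2r-3r<0$. Hence $\Gamma$ vanishes before $\tau$.

If the attempt is denied, apply $u=0$ at the delivery and make the second attempt at once. By (13), the cycle then ends with $\rho=O(e^{-g})$.

*Braking.* If the attempt passes, apply $u=-a\operatorname{sgn}x_2$, and attempt an update when $x_2=0$. Put $\tau_1=2r_1/a$. For large $C_2$, we have $\tau_1\le e^{-\sigma/2}$. Within time $\tau_1$, (13) gives $\rho=O(r_1)$, so $|w|\le a/2$ for large $C_2$. Therefore $x_2$ vanishes within time $\tau_1$.

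During braking, $\dot\Gamma=|x_2|w/a=O(r_1^2/a)$. At the attempt, $\rho=|\Gamma|=O(r_1^3/a^2)$, which is the first claim. If this attempt is denied, (13) gives $\rho=O(a)$. All implied constants are independent of $C_2$, so a large $C_2$ absorbs them. ∎

**Theorem 4.** Consider (10) with $L>0$. Fix $M\geq0$ and a sufficiently small $x_0\ne0$. There are constants $c',C'>0$, independent of $N$, such that for all large $N$,
$$c'\,\frac{3^{N/2}}{N^M}\le\log\frac1{\mathcal E(\mathcal A_{N,M},x_0)}\le C'\,\frac{3^{N/2}}{N^M}. \tag{14}$$
The left inequality is achieved with $t_N$ bounded independently of $N$. Consequently, as $\epsilon\to0$ with $M$ and $x_0$ fixed,
$$N_M(\epsilon)=\log_{\sqrt3}\log\frac1\epsilon+M\log_{\sqrt3}\log\log\frac1\epsilon+O(1).$$

*Proof.* *Left inequality.* Define
$$m(i,j)=3^{-i}\sum_{l=0}^j2^l\binom il,\qquad m(i,-1)=0.$$
This is the probability of at most $j$ failures in $i$ independent trials, each failing with probability $2/3$. Hence $3m(i,j)=m(i-1,j)+2m(i-1,j-1)$ and $m(i-1,j-1)\le m(i,j)$.

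Put $C=2C_2+1$, $I=\lfloor N/2\rfloor$, and
$$R=\frac{y_0-C(M+1)}{m(I,M)},\qquad g(i,j)=Rm(i,j)+C(j+1),$$
where $x_0$ is small enough that $R>0$. Call a cycle failed if it contains a denial. With $i$ cycles and $j$ possible failures remaining, apply Lemma 4 with $g=g(i,j)$ and $b=g(i-1,j-1)+C_2$.

A failure leaves precision at least $g(i-1,j-1)$. Since $3g(i,j)-2g(i-1,j-1)=g(i-1,j)+2C$, a success leaves precision at least $g(i-1,j)+\frac32\sigma+1$. By induction, the precision after $I$ cycles is at least $R$. If $N$ is odd, add one immediate update while holding $u=0$, at a cost of $O(1)$ in precision.

For fixed $M$, $m(I,M)$ is at most a constant times $3^{-N/2}N^M$, which gives the left inequality. The surplus grows along each run of successes, so the total time is bounded as in Theorem 2.

*Right inequality.* Fix a scheme, and use the perturbation of Lemma 3 on every hold interval. Define
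$$\alpha=p-y\in[0,y],\qquad\Phi=y+(\sqrt3-1)\alpha,$$
so that $y\le\Phi\le\min\{p,\sqrt3y\}$. Follow the trajectory on which every attempt passes. Let $s_k\le\alpha_k$ be the number given by Lemma 3 at $t_k$, and put
$$d_k=y_k-s_k\geq0,\qquad\lambda_k=\sqrt3\,\Phi_k-\Phi_{k+1}.$$

If (A) holds at $t_{k+1}$, then $\Phi_{k+1}\le y_k+2s_k+O(1)$, and so
$$\lambda_k\ge(\sqrt3-1)d_k-O(1).$$
If (B) holds, write $\Phi_{k+1}=\sqrt3y_{k+1}-(\sqrt3-1)(y_{k+1}-\alpha_{k+1})$ to obtain
$$\lambda_k\ge\big(3-\tfrac32\sqrt3\big)\alpha_k+(\sqrt3-1)(y_{k+1}-\alpha_{k+1})-O(1).$$
All these coefficients exceed $0.4$. In particular $\lambda_k\ge-O(1)$, which implies
$$\Phi_k+1=O\big(3^{k/2}(\Phi_0+1)\big). \tag{15}$$

Two consecutive steps of type (B) give $\lambda_k+\lambda_{k+1}\ge0.4\,y_{k+1}-O(1)$. Together with the bound for type (A), this shows that in every case
$$3\Phi_k-\Phi_{k+2}=\sqrt3\lambda_k+\lambda_{k+1}\ge0.4\min\{d_k,d_{k+1}\}-O(1). \tag{16}$$

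For $M=0$, (15) suffices. For $M\ge1$, put $J=\lfloor N/(4M)\rfloor$. Multiply (16) at $k=2i$ by $3^{-i-1}$, and sum over $J\le i<2J$. The left side telescopes. By (15), some $k\in[2J,4J)$ therefore satisfies
$$d_k=O\big(3^{k/2}(\Phi_0+1)/J\big).$$

The attacker lets $k$ attempts pass and denies the next one. The last claim of Lemma 3 then gives $\Phi_{k+1}\le\sqrt3d_k+O(1)$. Since $3^{k/2}\ge J$, we conclude that
$$\Phi_{k+1}+1=O\big(3^{(k+1)/2}(\Phi_0+1)/J\big).$$
This phase uses at most $4J$ updates and one denial. Perform $M$ such phases in succession, let all remaining attempts pass, and apply (15). The result is
$$y_N\le\Phi_N\le O(1)^{M+1}\,3^{N/2}J^{-M}(\Phi_0+1),$$
which proves the right inequality. By (15), $\mathcal E$ is positive for every $N$. Solving (14) for $N$ gives the formula for $N_M(\epsilon)$. ∎

## VI. Illustrative Examples

Consider $\dot x=u+w$ in the plane, with $|u|\le1$, seven updates, and at most one denial. The results above give the following orders.

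| Mechanism | Order |
|---|---|
| Trigger of [1], any certificate | at most $1$ |
| Feedback exponent $\beta=1/2$, best trigger | $(3/2)^6/2\approx5.70$ |
| Best fixed exponent $\beta=2/7$, best trigger | $(12/7)^6(2/7)\approx7.25$ |
| Optimal scheme | $2^7/8=16$ |

As $x_0\to0$, the optimal order is realized by the speeds $|x(t_k)|^\beta$ with
$$\beta=\tfrac14,\ \tfrac27,\ \tfrac13,\ \tfrac25,\ \tfrac12,\ \tfrac23,\ 1$$
as long as no denial has occurred, and with $\beta=0$ afterwards. All eight denial patterns then give the same order.

Next, let the attacker deny any set of updates containing no two consecutive ones. The number of patterns is the Fibonacci number $F_{N+2}$. By Corollary 2, the $N$-th root of the optimal order tends to $\sqrt5-1\approx1.236$. In contrast, (7) shows that any fixed exponent $\beta<1$ has order at most $\beta(2-\beta)<1$ over a pass followed by a denial. Against this attacker, adapting the exponent gives superlinear convergence, which no fixed exponent can provide.

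## VII. Concluding Remarks

For fully actuated Lipschitz plants of dimension at least two, a monotone DoS attacker divides the optimal order of convergence by exactly the number of denial patterns at its disposal. Robust finite-time convergence always requires infinitely many updates. Under a fixed number of denials, however, a given accuracy requires only doubly logarithmically many, and each denial adds a triply logarithmic number. The double integrator follows the same law with a smaller base.

The factor $|\mathcal A|$ is the cost of holding the input. If the actuator could switch to an input with $f(0,u)=0$ at the instant of a denial, Lemma 2 with $b=0$ would give order $2^N$ against every pattern. By this measure, holding is not always the better strategy, in contrast to the conclusion drawn in [1].

Our constructions are local and assume exact state measurements and a known input map. They do not cover plants with a non-Lipschitz drift, such as the scalar example of [1]. The optimal base for chains of three or more integrators remains open.
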